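# On the prior information that governs MCMC mixing for predictive inference under unidentified models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an unidentified model with $n$ observations, a local Markov chain Monte Carlo (MCMC) sampler needs order $n$ iterations to move along the set of observationally equivalent parameters. It has been proposed that chains of posterior predictive distribution (PPD) values nevertheless mix once the prior is informative enough. We find the property of the prior that decides this: the Wasserstein information of the conditional prior given the identified parameter. If it is locally bounded, PPD value chains have effective sample size proportional to the run length, uniformly in $n$. If it is infinite, no local reversible sampler achieves this. We also obtain the exact large-sample Monte Carlo variance for random-walk Metropolis, Metropolis-adjusted Langevin and Hamiltonian Monte Carlo. In the spline–Weibull transformation model, a stick-breaking prior caps the effective sample size at order $n$ for every choice of hyperparameters. Symmetrizing the prior removes the cap and leaves the PPD unchanged.

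## 1 Introduction

In the linear transformation model
$$h(y)=\beta^\top z+\epsilon, \tag{1}$$
the increasing function $h$, the vector $\beta$ and the law of $\epsilon$ are determined only up to location and scale. Zhong, Yang, Shen, Li and Liu (2024) impose no normalization, because prediction does not need one. They average the conditional distribution function of $y$ over MCMC draws, and call the averaged sequence a *PPD value chain*. They ask how informative the prior must be for these chains to mix, and propose a criterion based on the posterior variance of $e^h$. They do not prove that the criterion implies mixing.

The question arises in every unidentified model. Earlier work approaches it in two ways.

i) One may study the whole chain. Beskos et al. (2018) obtain a diffusion limit along an affine ridge, on a time scale that corresponds to $n$ iterations. Kitagawa and Kuang (2025) and Wang, Han and Li (2026) add moves along the ridge. Without such moves the spectral gap is $O(1/n)$. Spectral bounds such as those of Andrieu et al. (2024) can then guarantee only order $N/n$ effective draws from $N$ iterations.

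ii) One may argue that identified functionals do not need the whole chain to mix. Gelfand and Sahu (1999) study this for Gibbs samplers in linear models, and Geweke (2007) for label-invariant functionals of mixtures. Rabinovich et al. (2020) develop function-specific mixing times. These works do not say which priors make the argument valid in a nonlinear model.

The difficulty is a balance between two scales. The unidentified coordinate explains a fraction of order $1/n$ of the posterior variance of a PPD value, but it stays correlated for order $n$ iterations. Its contribution to the autocorrelation time is therefore of order one, and can be unbounded. We compute this contribution.

The main results are as follows.

- We bound the Monte Carlo variance of every identified functional by the *Wasserstein information* $G$ of the prior. The bound holds in finite samples and has no explicit dependence on dimension (Theorem 1).
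- We show that finiteness of $G$ is necessary for every local reversible sampler (Theorem 2).
- We find the exact limiting Monte Carlo variance. The ridge may be curved, unbounded or disconnected (Theorem 3).
- We evaluate the limit in the model of Zhong et al. The order of the effective sample size depends on the symmetry of the mixture weights, and not on the hyperparameters (Theorem 4).

Several ideas come from elsewhere. The Wasserstein information matrix of a parametric family is due to Li and Zhao (2023). In molecular dynamics, the autocorrelation of a stiffly restrained coordinate is used to measure its friction (Hummer, 2005), and friction tensors have been related to optimal transport (Zhong and DeWeese, 2024). These are physical precursors of Theorem 3 for diffusions. Our proof uses resolvents, as in Kipnis and Varadhan (1986), and two-scale weak limits, as in Allaire (1992). Lemma 1 compares a Markov chain with a gradient form; a related transfer of Poincaré inequalities appears in arXiv:2612.42881.

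**Organization.** Section 2 sets out the models and defines $G$. Section 3 gives the general theorems, Section 4 treats the transformation model, and Section 5 discusses limitations. All proofs are in the Supplement.

## 2 Unidentified modeling and prior information

### 2.1 The working model

Zhong et al. model a response in $(0,\tau)$ by
$$F_x(y\mid z)=W\{H(y)e^{-\beta^\top z}\},\qquad H=\sum_{j=1}^K\alpha_jB_j,\qquad W(u)=1-\sum_{l=1}^Lp_le^{-(u/\psi_l)^{\nu_l}}. \tag{2}$$
The $B_j$ are I-splines with $B_j(0)=0$ and $B_j(\tau)=1$. The parameters $\alpha_j,\psi_l,\nu_l$ have independent exponential priors with rates $\eta,\zeta,\rho$. The weights $p$ have a truncated stick-breaking prior with $\mathrm{Beta}(1,c_0)$ fractions. We give $\beta$ a proper, smooth, positive prior density.

The sampler moves the vector $x\in\mathbb R^D$ made of $\log\alpha$, $\log\psi$, $\log\nu$, $\beta$ and a smooth unconstrained chart of $p$. Rescaling $(\alpha,\psi)$ by a common factor, or relabeling the components, does not change (2).

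### 2.2 General unidentified models

Let $\Pi$ be a posterior with a Lebesgue density on $\mathbb R^D$. We need structure only on a set $\mathcal X$ that carries most of its mass.

**(A1)** There are an open set $\mathcal X\subset\mathbb R^D$, an open convex set $\Theta\subset\mathbb R^d$, a manifold $\mathcal M$ and a smooth diffeomorphism $\Psi:\mathcal M\times\Theta\to\mathcal X$, with inverse $(M,\Phi)$. On $\mathcal X$ the likelihood depends only on $\theta=\Phi(x)$. The preimage under $\Phi$ of a compact set is closed in $\mathbb R^D$. The conditional prior of $M$ given $\theta$ has a positive density that is jointly $C^1$.

We call $\Phi^{-1}(\theta)$ a *fiber*, and write $J(x)$ for the Jacobian matrix of $\Phi$. Let $\pi_\theta$ be the conditional prior of $x$ given $\theta$. It is also the conditional posterior. A function of $x$ is *identified* if on $\mathcal X$ it depends only on $\theta$.

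Let $X_1,\dots,X_N$ be a stationary chain with a $\Pi$-reversible kernel $P$. Put
$$\mathcal V_N(f)=N\operatorname{Var}\Big\{\frac1N\sum_{i=1}^Nf(X_i)\Big\},\qquad \mathrm{ESS}_N(f)=\frac{N\operatorname{Var}_\Pi(f)}{\mathcal V_N(f)}.$$
The second quantity is the effective sample size. Unmarked norms and inner products are those of $L^2(\Pi)$.

### 2.3 The Wasserstein information of a prior

For $w\in C_c^\infty(\mathbb R^D)$, the function $\bar w(\theta)=\pi_\theta(w)$ is $C^1$ by (A1).

**Definition 1.** The Wasserstein information of the prior at $\theta$, in the direction $v\in\mathbb R^d$, is
$$G_\theta(v)=\sup_{w\in C_c^\infty(\mathbb R^D)}\big\{2v\cdot\nabla\bar w(\theta)-\pi_\theta(|\nabla w|^2)\big\}\in[0,\infty]. \tag{3}$$

**Proposition 1.** *If $G_\theta(v)<\infty$, there is a unique vector field $V_v$ in the $L^2(\pi_\theta)$-closure of $\{\nabla w:w\in C_c^\infty\}$ such that $v\cdot\nabla\bar w(\theta)=\pi_\theta(V_v\cdot\nabla w)$ for all $w$. It satisfies*
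$$G_\theta(v)=\pi_\theta(|V_v|^2),\qquad JV_v=v.$$

Thus $G_\theta(v)$ is the least mean squared speed at which prior mass must move, in the sampler's coordinates, when $\theta$ moves with velocity $v$. It involves neither the data nor the marginal prior of $\theta$.

**Example 1.** Let $x=(\theta,m)\in\mathbb R^2$, and suppose that a priori $m=m_0(\theta)+s(\theta)Z$, where $Z$ is independent of $\theta$ with a smooth, positive, symmetric density. Then
$$G_\theta(1)=1+m_0'(\theta)^2+\mathbb E\{s'(\theta)Z\}^2.$$
A constant scale $s$ has no effect, however large it is. A Cauchy prior whose scale varies with $\theta$ gives $G=\infty$.

## 3 Mixing of PPD value chains

### 3.1 A finite-sample bound

We say that $P$ has *$(\delta,\varepsilon)$-overlap on $E$* if
$$\|P(x,\cdot)-P(x',\cdot)\|_{\rm TV}\le1-\varepsilon\quad\text{for all }x,x'\in E\text{ with }|x-x'|\le\delta.$$
This is the close coupling condition of Andrieu et al. (2024), required only on $E$.

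**Theorem 1 (Finite-sample bound).** *Assume (A1), and suppose that $G_\theta(v)\le\bar G|v|^2$ on $\Theta$. Suppose that the posterior of $\theta$ given $\mathcal X$ has Poincaré constant $C_P$, and that $P$ has $(\delta,\varepsilon)$-overlap on $E$. Put $\kappa=1-\Pi(\mathcal X\cap E)$. Then, for every $N$ and every bounded identified $f$,*
$$\mathcal V_N(f)\le\frac C\varepsilon\Big(1+\frac{\bar G\,C_P}{\delta^2}\Big)\operatorname{Var}_\Pi(f)+CN^4\kappa\|f\|_\infty^2,$$
*where $C$ is a universal constant.*

Nothing is assumed about mixing along the fibers. The chain may even be reducible.

### 3.2 Sufficient and necessary informativeness

Now let $\Pi=\Pi_n$ and $P=P_n$, with the prior fixed. Call a sequence *negligible* if it is $O(n^{-k})$ for every $k$. We assume that the identified model is regular.

**(A2)** $\Theta$ is a ball centered at $\theta_0$, on which the posterior density of $\theta$ is proportional to $e^{-nR_n}$. The functions $R_n$ converge in $C^2(\Theta)$ to a limit $R$ with $\nabla R(\theta_0)=0$ and $\nabla^2R(\theta_0)=\mathcal I\succ0$. For every neighborhood $\Theta'$ of $\theta_0$, the complement of $\Phi^{-1}(\Theta')$ has negligible posterior mass.

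We shrink $\Theta$ so that $\nabla^2R_n\succeq\mathcal I/2$ for large $n$. Let $\hat\theta_n$ minimize $R_n$, and put $T=\sqrt n(\theta-\hat\theta_n)$. Let $\gamma$ denote the law $N(0,\mathcal I^{-1})$ and its density. Identify $\mathcal M$ with the fiber over $\theta_0$, and write $\pi_0=\pi_{\theta_0}$. Off $\mathcal X$, give $M$ and $T$ fixed values.

A sequence of centered identified functions $f_n$ is *regular with limit $F$* if $\|f_n\|_\infty$ grows at most polynomially in $n$ and $\|f_n-F(T)\|\to0$, where $F$ has polynomial growth. Its *direction* is
$$v=\int tF(t)\,\gamma(dt).$$
For a smooth PPD value $\phi$, take $f_n=\sqrt n\{\phi-\Pi_n(\phi)\}$. Then
$$F(t)=\nabla\phi(\theta_0)\cdot t,\qquad v=\mathcal I^{-1}\nabla\phi(\theta_0),\qquad\gamma(F^2)=v^\top\mathcal Iv.$$

From now on the run length $N=N_n$ grows at most polynomially in $n$. We use two conditions on the sampler.

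**(B1)** There is $\Lambda<\infty$ such that $\limsup_n n\,\mathbb E\{w(X_2)-w(X_1)\}^2\le\Lambda^2\pi_0(|\nabla w|^2)$ for all $w\in C_c^\infty(\mathbb R^D)$.

**(B2)** For fixed $\delta,\varepsilon>0$, the kernel $P_n$ has $(\delta/\sqrt n,\varepsilon)$-overlap on a set whose complement has negligible posterior mass.

Condition (B1) is what we mean by a *local* sampler: its moves are at most of the order of the width of the ridge.

**Theorem 2 (Informativeness criterion).** *Assume (A1) and (A2), and let $f_n$ be regular with limit $F$ and direction $v$.*

*(a) Under (B2), if $G_\theta$ is a bounded quadratic form uniformly near $\theta_0$, then $\limsup\mathcal V_N(f_n)\le C\gamma(F^2)$, with $C$ independent of $(f_n)$.*

*(b) Under (B1), if $N/n\to\infty$, then*
$$\liminf\mathcal V_N(f_n)\ge\frac{4G_{\theta_0}(v)}{\Lambda^2}-\gamma(F^2).$$
*In particular, $\mathrm{ESS}_N(f_n)/N\to0$ when $G_{\theta_0}(v)=\infty$.*

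*(c) Under (B1), if $N/n\to\infty$, then $\mathrm{ESS}_N(w)=O(N/n)$ for every $w\in C_c^\infty$ that is not constant on $\mathcal M$.*

Up to the distinction between finiteness at $\theta_0$ and boundedness near it, PPD value chains mix uniformly in $n$ exactly when $G$ is finite. By (c), they then mix order $n$ times faster than the unidentified coordinates.

### 3.3 The exact Monte Carlo variance

Let $\Xi_n=\sqrt n(X_2-X_1)$, and evaluate $(M,T)$ at $X_1$.

**(B3)** The variables $\min(|\Xi_n|^2,n)$ are uniformly integrable. The law of $(M,T,\Xi_n)$ converges in total variation to the law of a triple $(M,T,\Xi)$, which has a density on $\{\Xi\ne0\}$. Given $(M,T,J(M)\Xi)$ and $\Xi\ne0$, the component of $\Xi$ tangent to $\mathcal M$ is $N(0,\ell^2I)$ on the tangent space.

Let $a(m)=\Pr(\Xi\ne0\mid M=m)$ be the local acceptance rate, and put $T'=T+J(M)\Xi$. The transition $T\mapsto T'$, with $M\sim\pi_0$ held fixed, is the sampler run on the linearized Gaussian model. It is reversible, and the asymptotic variance of $F$ along it is
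$$\mathcal V_{\rm lin}=2\sup_{U\in L^2(\pi_0\otimes\gamma)}\Big[2\,\mathbb E\{F(T)U(M,T)\}-\tfrac12\mathbb E\{U(M,T')-U(M,T)\}^2\Big]-\gamma(F^2). \tag{4}$$
Let $\mathcal T$ be the set of $w\in C_c^\infty(\mathbb R^D)$ whose gradient is tangent to $\mathcal M$ at every point of $\mathcal M$. Define
$$\mathcal V_{\rm prior}=\frac4{\ell^2}\sup_{w\in\mathcal T}\big\{2v\cdot\nabla\bar w(\theta_0)-\pi_0(a|\nabla w|^2)\big\}. \tag{5}$$
This is the part of (3) due to motion along the fiber, adjusted for rejections.

**Theorem 3 (Exact limit).** *Assume (A1), (A2), (B2) and (B3). Suppose that, in every direction, $G_\theta$ is finite and continuous in $\theta$ at $\theta_0$. Then every regular sequence satisfies*
$$\mathcal V_N(f_n)\longrightarrow\begin{cases}\mathcal V_{\rm lin}&\text{if }N\to\infty\text{ and }N/n\to0,\\[2pt] \mathcal V_{\rm lin}+\mathcal V_{\rm prior}&\text{if }N/n\to\infty.\end{cases}$$
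*Both terms are finite.*

**Remark 1.** In Example 1, $\mathcal V_{\rm prior}=4v^2\{G_{\theta_0}(1)-1\}/(a\ell^2)$, while $\mathcal V_{\rm lin}$ and $a$ do not depend on the prior. Linearization, or a pilot run of length $o(n)$, can therefore overstate the efficiency of a long run by an arbitrarily large factor.

Standard samplers satisfy (B1)–(B3) under a smoothness condition. Write the posterior density on $\mathcal X$ as a multiple of $\exp\{-nR_n(\Phi(x))-\Omega(x)\}$. The function $\Omega$ does not depend on the data.

**(A3)** The $R_n$ are bounded in $C^3(\Theta)$, and the first two derivatives of $\Phi$ are bounded. The first two derivatives of $\Omega$ are $O(n^{1/8})$ within distance $n^{-1/4}$ of a set whose complement has negligible posterior mass.

**Proposition 2.** *Under (A1)–(A3), the following samplers satisfy (B1)–(B3), and for them $\Pr(|\Xi_n|>\log^2n)$ is negligible:*

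*i) random-walk Metropolis with proposal $N(x,\ell^2I/n)$, for any $\ell>0$;*

*ii) Metropolis-adjusted Hamiltonian Monte Carlo with a fixed number $k$ of leapfrog steps of size $\ell/(k\sqrt n)$, provided $\ell^2\sup_{\mathcal X}\|J^\top\mathcal IJ\|<1$.*

*The case $k=1$ is the Metropolis-adjusted Langevin algorithm.*

## 4 Predictive inference under the transformation model

We return to (2), with fixed knots, and assume the following.

**(C1)** The data are i.i.d. from (2) at a point $x_0$, with responses censored at $\tau$. The covariates are bounded and have a positive density on some open ball.

**(C2)** $\beta_0\ne0$, and the $L$ true atoms $(\psi_l,\nu_l)$ are distinct.

**(C3)** No power $H_0^c$ with $c>0$ and $c\ne1$ lies in the span of the $B_j$.

Censoring accounts for the mass that (2) leaves beyond $\tau$. Condition (C3) holds if $H_0'(0)>0$ and the first polynomial piece of $H_0$ has full degree.

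Let $\mathbf e\in\mathbb R^D$ have ones in the $K+L$ coordinates $(\log\alpha,\log\psi)$ and zeros elsewhere. Let $A_\sigma$ be the map that relabels the components by the permutation $\sigma$. It preserves $\mathbf e^\perp$ and commutes with translation along $\mathbf e$.

Choose the representative $\theta_0=x_0$ in $\mathbf e^\perp$. Let $\Theta$ be a small ball around it in $\mathbf e^\perp$, and put
$$\Psi((\sigma,s),\theta)=A_\sigma(\theta)+s\,\mathbf e.$$
Each fiber then consists of $L!$ parallel lines. If the weights have a smooth positive prior density $\varpi$, the line $\sigma$ has conditional prior probability
$$c_\sigma(\theta)=\varpi(\sigma p)\Big/\sum_{\sigma'}\varpi(\sigma'p).$$

**Proposition 3.** *Under (C1)–(C3), conditions (A1)–(A3) hold for almost every data sequence, with $\mathcal I$ the Fisher information. The gradients $\nabla_\theta F_\theta(y\mid z)$ at $\theta_0$ span $\mathbf e^\perp$.*

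Put $S(x)=\eta\sum_j\alpha_j+\zeta\sum_l\psi_l$, and define
$$\omega=\nabla\log S(x_0),\qquad\Gamma(v)=\sum_\sigma\frac{\{v\cdot\nabla c_\sigma(\theta_0)\}^2}{c_\sigma(\theta_0)}.$$
The vector $\omega$ is a probability vector. It depends on the hyperparameters only through $\eta/\zeta$.

**Theorem 4 (PPD value chains).** *Assume (C1)–(C3), use a sampler from Proposition 2, and let $N/n\to\infty$. Let $\phi(x)=F_x(y\mid z)$ have direction $v\ne0$. The following hold almost surely, for every fixed $(\eta,\zeta,\rho)$.*

*(a) Under the stick-breaking prior with $L\ge3$, we have $\Gamma(v)>0$ on a nonempty open set of points $(y,z)$. At every point where $\Gamma(v)>0$, we have $G_{\theta_0}(v)=\infty$ and*
$$\frac{\mathrm{ESS}_N(\phi)}n\longrightarrow\frac{v^\top\mathcal Iv}{\Gamma(v)}.$$
*This limit does not depend on the hyperparameters, the sampler or the run length.*

*(b) If $\varpi$ is exchangeable, then*
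$$\frac{\mathrm{ESS}_N(\phi)}N\longrightarrow\frac{v^\top\mathcal Iv}{\mathcal V_{\rm lin}+\mathcal V_{\rm prior}}>0,\qquad\mathcal V_{\rm prior}=\frac{4(K+L)(v\cdot\omega)^2}{\ell^2\,L!}\sum_\sigma\frac1{a_\sigma},$$
*where $a_\sigma$ is the acceptance rate on the line $\sigma$. Neither $\mathcal V_{\rm lin}$ nor $a_\sigma$ depends on the prior. Hence the limit is bounded away from zero uniformly in $(\eta,\zeta,\rho)$.*

**Remark 2 (A remedy).** Averaging the stick-breaking density over permutations does not change the prior of $F_x$, and so does not change the PPD. It turns case (a) into case (b). The need for label moves under stick-breaking priors was observed by Porteous et al. (2006) and Papaspiliopoulos and Roberts (2008). Part (a) gives the exact cost of omitting them for a label-invariant prediction.

**Remark 3 (The variance criterion).** Multiplying $(\eta,\zeta)$ by $c$ translates the posterior by $-(\log c)\mathbf e$. For the samplers above, the law of every PPD value chain is unchanged, for every $n$. The within-chain variance of $H(y)$ is multiplied by $c^{-2}$, whereas the threshold in Criterion 2 of Zhong et al. decays only like $c^{-1}$. That criterion therefore fails for large $c$ however well the chains mix.

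## 5 Discussion

For prediction, the relevant feature of the prior is how far its conditional mass must travel when the identified parameter changes. This can be computed before seeing the data. Changing the conditional priors can alter it without altering any prediction.

The results have limits. Theorems 2–4 keep the dimension fixed and require a regular identified model, so they exclude overfitted mixtures. The chains start in stationarity. The upper bounds extend to mean squared errors from any start with bounded density relative to the posterior, but they do not address burn-in. We have not verified (B1)–(B3) for the No-U-Turn sampler. For these reasons, Theorem 4 is not offered as an explanation of the particular simulations of Zhong et al.

---

# SUPPLEMENTARY MATERIAL

## A Technical proofs

### A.1 Proof of Proposition 1

Optimizing (3) over multiples of $w$ shows that $G_\theta(v)$ is the smallest constant for which
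$$\{v\cdot\nabla\bar w(\theta)\}^2\le G_\theta(v)\,\pi_\theta(|\nabla w|^2)\quad\text{for all }w. \tag{6}$$
The Riesz theorem gives $V_v$ and its norm. Taking $w=\chi\cdot(\Phi_j-\theta_j)$ with $\chi\in C_c^\infty(\mathcal X)$ gives $v_j\pi_\theta(\chi)=\pi_\theta(\chi\,V_v\cdot\nabla\Phi_j)$. Hence $JV_v=v$. ∎

### A.2 Three lemmas

Let $\mathcal E(g)=\frac12\mathbb E\{g(X_2)-g(X_1)\}^2$. For bounded centered $f$ and $0<\lambda\le1$, put
$$\mathcal R_\lambda(f)=\sup_g\{2\langle f,g\rangle-\mathcal E(g)-\lambda\|g\|^2\}.$$
The supremum is attained at $g=(\lambda+I-P)^{-1}f=\sum_{j\ge0}(1+\lambda)^{-j-1}P^jf$. This function satisfies
$$\|g\|_\infty\le\|f\|_\infty/\lambda,\qquad\mathcal R_\lambda(f)=\langle f,g\rangle=\mathcal E(g)+\lambda\|g\|^2. \tag{7}$$

**Lemma 1.** *Let $P$ have $(\delta,\varepsilon)$-overlap on $E$. For every bounded Borel $g$ there is a bounded Lipschitz $w$ such that*
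$$\max\Big\{\|g-w\|^2,\ \frac{\delta^2}{16}\|\nabla w\|^2\Big\}\le\frac{2\mathcal E(g)}\varepsilon+4\|g\|_\infty^2\,\Pi(E^c).$$

*Proof.* Define $r\ge0$ by $r(x)^2=\varepsilon^{-1}\int\{g(x')-g(x)\}^2P(x,dx')$ on $E$, and by $r=2\|g\|_\infty$ off $E$. Then $\|r\|^2$ is at most the right-hand side. We claim that
$$|g(x)-g(x')|\le r(x)+r(x')\qquad\text{whenever }|x-x'|\le\delta.$$
This is clear if either point lies outside $E$. Otherwise it follows from the triangle inequality in $L^2$ of the measure $P(x,\cdot)\wedge P(x',\cdot)$, whose mass is at least $\varepsilon$.

Set
$$g_s(x)=\sup_{|x'-x|<s}\{g(x')-r(x')\},\qquad w=\frac2\delta\int_0^{\delta/2}g_s\,ds.$$
The claim gives $g-r\le g_s\le g+r$ for $0<s\le\delta$, so $|g-w|\le r$. If $|x-x'|=u\le\delta/2$, then $g_s(x')\le g_{s+u}(x)$. Therefore
$$w(x')-w(x)\le\frac2\delta\Big(\int_{\delta/2}^{\delta/2+u}-\int_0^u\Big)g_s(x)\,ds\le\frac{4u\,r(x)}\delta.$$
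Since $r$ is bounded, $w$ is Lipschitz, and $|\nabla w|\le4r/\delta$ almost everywhere. ∎

**Lemma 2.** *For bounded centered $f$ and $0<\lambda\le1$,*
$$\Big(2-\frac4{N\lambda}\Big)\mathcal R_\lambda(f)\le\mathcal V_N(f)+\|f\|^2\le\Big(2+\frac4N+2N\lambda\Big)\mathcal R_\lambda(f).$$

*Proof.* The middle term is $\langle f,\varphi(I-P)f\rangle$, where, for $u\in[0,2]$,
$$\varphi(u)=2\sum_{j=0}^{N-1}\Big(1-\frac jN\Big)(1-u)^j=\frac2u-\frac{2(1-u)\{1-(1-u)^N\}}{Nu^2}.$$
We have $0\le\varphi\le2N$ and $2-4/(Nu)\le u\varphi(u)\le2+4/N$. Also $\varphi$ is nonincreasing on $[0,1]$, so $(u+\lambda)\varphi(u)\ge\lambda\varphi(\lambda)$ for $u<\lambda$. Hence $(u+\lambda)\varphi(u)$ lies between the two stated constants. The spectral theorem finishes the proof. ∎

**Lemma 3.** *Let $P$ have $(\delta,\varepsilon)$-overlap on $E$. Let $f$ be bounded and centered, with $|\langle f,w\rangle|\le A\|\nabla w\|$ for all $w\in C_c^\infty$. Then*
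$$\mathcal R_\lambda(f)\le\frac3\varepsilon\Big(\|f\|+\frac{4A}\delta\Big)^2+\frac{\|f\|_\infty^2\,\Pi(E^c)}{\lambda^2}.$$

*Proof.* Since $\Pi$ is absolutely continuous, mollification and cut-off extend the hypothesis to bounded Lipschitz $w$. Take $g$ from (7) and $w$ from Lemma 1, and put $C_f=\|f\|+4A/\delta$. From $\mathcal R_\lambda=\langle f,g-w\rangle+\langle f,w\rangle$ we obtain
$$\mathcal R_\lambda^2\le C_f^2\Big(\frac{2\mathcal R_\lambda}\varepsilon+4s^2\Big),\qquad s^2=\lambda^{-2}\|f\|_\infty^2\Pi(E^c).$$
Hence $\mathcal R_\lambda\le2C_f^2/\varepsilon+2C_fs\le3C_f^2/\varepsilon+s^2$. ∎

### A.3 Proof of Theorem 1

Let $c$ be the posterior mean of $f$ given $\mathcal X$, and put $\tilde f=1_{\mathcal X}(f-c)$. Then $\tilde f$ is centered and $\|\tilde f\|^2\le\operatorname{Var}_\Pi(f)$. The Poincaré inequality and (6) give
$$|\langle\tilde f,w\rangle|=|\langle\tilde f,\bar w\circ\Phi\rangle|\le\|\tilde f\|\,(C_P\bar G)^{1/2}\|\nabla w\|.$$
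Lemmas 2 and 3, with $\lambda=N^{-2}$, give the stated bound for $\tilde f$. The remainder satisfies $\mathcal V_N(f-c-\tilde f)\le4N\kappa\|f\|_\infty^2$. The result follows because $\mathcal V_N^{1/2}$ is a seminorm. ∎

### A.4 Proof of Theorem 2

By (A2), the density $\gamma_n$ of $T$ on $\mathcal X$ converges to $\gamma$ locally in $C^1$, and is dominated by a fixed multiple of a Gaussian density. The law of $(M,T)$ therefore converges in total variation to $\pi_0\otimes\gamma$.

For bounded $\chi\in C^1(\Theta)$, we have $\sqrt n\{\chi(\theta)-\chi(\hat\theta_n)\}-\nabla\chi(\theta_0)\cdot T\to0$ in $L^2$ on $\mathcal X$. Since $f_n$ is centered and $\Pi_n(\mathcal X^c)$ is negligible,
$$\sqrt n\,\langle f_n,1_{\mathcal X}\,\chi(\theta)\rangle\to v\cdot\nabla\chi(\theta_0),\qquad\sqrt n\,\langle f_n,w\rangle\to v\cdot\nabla\bar w(\theta_0). \tag{8}$$

(a) The Brascamp–Lieb inequality on a small ball around $\theta_0$ gives $C_P=O(1/n)$. Apply Theorem 1 on that ball. The term containing $\kappa$ is negligible.

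(b) Take $\lambda=(nN)^{-1/2}$, so that $N\lambda\to\infty$ and $n\lambda\to0$. Use $g=2\sqrt n\,w/\Lambda^2$ in the definition of $\mathcal R_\lambda$. By (8) and (B1),
$$\liminf\mathcal R_\lambda(f_n)\ge2\Lambda^{-2}\big\{2v\cdot\nabla\bar w(\theta_0)-\pi_0(|\nabla w|^2)\big\}.$$
Take the supremum over $w$ and apply Lemma 2.

(c) Take $f=w-\Pi_n(w)$ and $\lambda=1/n$. Optimizing over multiples of $f$ gives $\mathcal R_\lambda(f)\ge\|f\|^4/\{\mathcal E(f)+\lambda\|f\|^2\}$. By (B1), this is at least a positive multiple of $n$. Apply Lemma 2. ∎

### A.5 Proof of Theorem 3

Call the two regimes *short* and *long*, and write $\mathcal V_\infty(F)$ for the claimed limit. By (B3), for a tangent vector field $q_0$ on $\mathcal M$,
$$\mathbb E\{U(M,T')-U(M,T)+q_0(M)\cdot\Xi\}^2=\mathbb E\{U(M,T')-U(M,T)\}^2+\ell^2\pi_0(a|q_0|^2). \tag{9}$$
The cross term vanishes conditionally on $M$, so it suffices that $U(m,\cdot)\in L^2(\gamma)$ for almost every $m$.

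**Step 1: lower bound.** Take $g=U(M,T)+\sqrt n\,w$, with $U\in C_c(\mathcal M\times\mathbb R^d)$. In the long regime, take $w\in\mathcal T$ and $\lambda=(nN)^{-1/2}$. In the short regime, take $w=0$ and $\lambda=N^{-1/2}$. In both cases $\lambda\|g\|^2\to0$ and $N\lambda\to\infty$.

The increment $g(X_2)-g(X_1)$ converges in law to the expression in braces on the left of (9), with $q_0=\nabla w$. Its square is uniformly integrable by (B3). By (8),
$$\langle f_n,g\rangle\to\mathbb E\{F(T)U(M,T)\}+v\cdot\nabla\bar w(\theta_0).$$
Optimize over $U$ and $w$, using the density of $C_c$ in $L^2$. Lemma 2 then gives $\liminf\mathcal V_N(f_n)\ge\mathcal V_\infty(F)$.

**Step 2: reduction.** Continuity makes $G_\theta$ bounded near $\theta_0$. Step 1 and Theorem 2(a) give
$$\mathcal V_\infty(F)\le\limsup\mathcal V_N(f_n)\le C\gamma(F^2)$$
for every regular sequence. Both $\mathcal V_N^{1/2}$ and $\mathcal V_\infty^{1/2}$ are seminorms. It is therefore enough to prove the upper bound for one sequence for each $F$ in a dense set of centered functions in $L^2(\gamma)$. We use
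$$F=-\frac{\operatorname{div}(\gamma b)}\gamma,\qquad f_n=-1_{\mathcal X}\frac{\operatorname{div}(\gamma_nb)}{\gamma_n}(T),\qquad b\in C_c^\infty(\mathbb R^d;\mathbb R^d).$$
These $F$ are dense, because a function orthogonal to all of them has zero distributional gradient. Integration by parts gives $v=\gamma(b)$ and
$$\sqrt n\,\langle f_n,w\rangle=\int b(t)\cdot\nabla\bar w(\hat\theta_n+t/\sqrt n)\,\gamma_n(t)\,dt. \tag{10}$$

**Step 3: compactness.** Now take $\lambda=N^{-2}$ in the long regime and $\lambda=(nN)^{-1/2}$ in the short regime. Then $N\lambda\to0$. By (6), (10) and Lemma 3, $\mathcal R_\lambda(f_n)=O(1)$. Let $g_n$ be the maximizer in (7). Lemma 1 gives
$$g_n=u_n+\sqrt n\,w_n,\qquad\|u_n\|+\|\nabla w_n\|=O(1),$$
with $w_n$ bounded and Lipschitz.

Put $x_n(m,t)=\Psi(m,\hat\theta_n+t/\sqrt n)$. The density of $(M,T)$ converges locally uniformly to a positive limit. Pass to a subsequence that realizes $\limsup\mathcal R_\lambda(f_n)$ and along which
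$$u_n\circ x_n\rightharpoonup u,\qquad(\nabla w_n)\circ x_n\rightharpoonup q\qquad\text{weakly in }L^2_{\rm loc}(\mathcal M\times\mathbb R^d).$$
Both limits lie in $L^2(\pi_0\otimes\gamma)$. We claim that
$$q(m,t)=q_0(m)+J(m)^\top\nabla_tu_1(m,t), \tag{11}$$
where $q_0$ lies in the $L^2(\pi_0)$-closure of $\{\nabla w:w\in\mathcal T\}$, and $u_1$ is $(\pi_0\otimes\gamma)$-square integrable over $\mathcal C\times\mathbb R^d$ for every compact $\mathcal C\subset\mathcal M$.

Let $\tilde w_n=w_n\circ x_n$, and let $q_0$ be the tangential part of $q$. The chain rule gives
$$\nabla_m\tilde w_n\rightharpoonup q_0,\qquad\sqrt n\,\nabla_t\tilde w_n\rightharpoonup\partial_\theta\Psi(m,\theta_0)^\top q.$$
Thus $\nabla_t\tilde w_n\to0$. Equality of mixed distributional derivatives shows that $q_0$ does not depend on $t$.

Averaging over $t\in[0,1]^d$ exhibits $q_0$ as a weak limit of gradients on $\mathcal M$. By the local Poincaré inequality on each component, $q_0$ is the gradient of a function in $H^1_{\rm loc}(\mathcal M)$. Truncate this function, multiply it by slowly varying cut-offs in $|x|$, and mollify. Since $\mathcal M$ is closed, this approximates $q_0$ in $L^2(\pi_0)$ by gradients of functions in $C_c^\infty(\mathcal M)$. Each such function extends to an element of $\mathcal T$ that is constant along short normal segments.

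Write the normal part of $q$ as $J^\top q_1$. Since $J\,\partial_\theta\Psi=I$, the weak limit of $\sqrt n\,\nabla_t\tilde w_n$ is $q_1$ plus a function of $m$ alone. So $q_1$ is curl-free in $t$, and $q_1=\nabla_tu_1$ for almost every $m$. Choose $u_1(m,\cdot)$ with $\gamma$-mean zero. The Gaussian Poincaré inequality gives the required integrability, which proves (11).

In the short regime $n\lambda\to\infty$, so (7) gives $\|w_n\|\to0$ and hence $q_0=0$. In both regimes put $U=u+u_1$.

**Step 4: the linear term.** The $f_n$ are uniformly bounded and the laws of $(M,T)$ are tight. Hence $\langle f_n,u_n\rangle\to\mathbb E\{F(T)u(M,T)\}$.

Let $V_j$ be the field of Proposition 1 at $\theta_0$ for the $j$th unit vector $e_j$. Given $\iota>0$, choose $w_j^*\in C_c^\infty$ with $\pi_0(|\nabla w_j^*-V_j|^2)<\iota^2$. Consider the functional
$$w\longmapsto\partial_j\bar w(\theta)-\pi_\theta(\nabla w_j^*\cdot\nabla w).$$
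Its squared norm, relative to $\pi_\theta(|\nabla w|^2)$, equals
$$G_\theta(e_j)-2\,\partial_j\overline{w_j^*}(\theta)+\pi_\theta(|\nabla w_j^*|^2).$$
By continuity, this is less than $\iota^2$ near $\theta_0$. So (10) gives, for large $n$,
$$\Big|\sqrt n\,\langle f_n,w\rangle-\sum_j\Pi_n\{1_{\mathcal X}\,b_j(T)\,\nabla w_j^*\cdot\nabla w\}\Big|\le C\iota\|\nabla w\|,$$
with $C$ depending only on $b$. This extends to bounded Lipschitz $w$. Take $w=w_n$, let $n\to\infty$, and then let $\iota\to0$. We get
$$\sqrt n\,\langle f_n,w_n\rangle\to\sum_j\mathbb E\{b_j(T)\,V_j(M)\cdot q(M,T)\}.$$
Insert (11), use $JV_j=e_j$, and integrate by parts in $t$. The result is
$$\langle f_n,g_n\rangle\to\int\gamma\{F\,U(m,\cdot)\}\,\pi_0(dm)+\pi_0(V_v\cdot q_0). \tag{12}$$
The integral over $m$ converges absolutely, because $u$, $q$ and the $V_j$ are square integrable.

**Step 5: the Dirichlet form.** Let
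$$\Delta_n(m,t,\xi)=g_n\{x_n(m,t)+\xi/\sqrt n\}-g_n\{x_n(m,t)\}.$$
In the coordinates $(m,t)$, translation by $\xi/\sqrt n$ is a diffeomorphism onto its image. It converges locally in $C^1$ to $(m,t)\mapsto(m,t+J(m)\xi)$, uniformly for bounded $\xi$. By a change of variables, composition with these maps preserves weak convergence in $L^2_{\rm loc}$. Moreover, for almost every $(x,\xi)$,
$$\sqrt n\{w_n(x+\xi/\sqrt n)-w_n(x)\}=\int_0^1\nabla w_n(x+s\xi/\sqrt n)\cdot\xi\,ds.$$
Using (11), we conclude that, weakly in $L^2_{\rm loc}(dm\,dt\,d\xi)$,
$$\Delta_n\rightharpoonup\Delta=U(m,t+J(m)\xi)-U(m,t)+q_0(m)\cdot\xi.$$

Let $j_n$ be the density of the absolutely continuous part of the law of $(M,T,\Xi_n)$. By (B3), $j_n\to j$ in $L^1$, where $j$ is the limiting density on $\{\Xi\ne0\}$. We have $2\mathcal E(g_n)\ge\int\Delta_n^2j_n$. For every $c>0$, the functions $\Delta_n(j_n\wedge c)^{1/2}$ converge weakly to $\Delta(j\wedge c)^{1/2}$ on compact sets. Lower semicontinuity and monotone convergence give
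$$\liminf2\mathcal E(g_n)\ge\mathbb E\,\Delta(M,T,\Xi)^2. \tag{13}$$

Finally, combine (9), (12) and (13) in the inequality $\mathcal R_\lambda(f_n)\le2\langle f_n,g_n\rangle-\mathcal E(g_n)$. The terms in $U$ total at most $\{\mathcal V_{\rm lin}+\gamma(F^2)\}/2$: apply (4) to $U1_{\mathcal C}(m)$ and let the compact set $\mathcal C$ increase to $\mathcal M$. The terms in $q_0$ total at most $\mathcal V_{\rm prior}/2$, by (5) and the closure property in (11). They vanish in the short regime. Lemma 2 gives $\limsup\mathcal V_N(f_n)\le\mathcal V_\infty(F)$. ∎

### A.6 Proof of Proposition 2

Let $E_n$ be the set in (A3), intersected with $\mathcal X\cap\{|T|\le\log n\}$. Its complement has negligible mass. Fix $x\in E_n$, and consider the negative log posterior density at $x+\xi/\sqrt n$ as a function of $\xi$. By Taylor's theorem it differs, up to an additive constant, from
$$Q(\xi)=\tfrac12\{T+J(x)\xi\}^\top\nabla^2R_n(\hat\theta_n)\{T+J(x)\xi\}$$
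by $O(n^{-1/4})$ in $C^2(\{|\xi|\le\log^2n\})$, uniformly in $x$.

*The quadratic target.* Choose orthonormal coordinates centered at a minimizer of $Q$, so that $Q=\frac12\sum_i\mu_i^2\xi_i^2$. Let $Z$ be standard normal. Random-walk Metropolis proposes $\xi'=\xi+\ell Z$. With $s=\ell/k$ and $\sin(\vartheta_i/2)=s\mu_i/2$, the leapfrog method proposes
$$\xi_i'=\cos(k\vartheta_i)\,\xi_i+s\,\frac{\sin k\vartheta_i}{\sin\vartheta_i}\,Z_i.$$
The coefficient of $Z_i$ equals $\ell$ when $\mu_i=0$. It lies in $[\ell/2,\ell]$ for large $n$, because $\ell\mu_i\le1$ implies $k\vartheta_i\le\pi/2$.

Both samplers accept with probability $1\wedge\exp\{\tilde Q(\xi)-\tilde Q(\xi')\}$. Here $\tilde Q=Q$ for the random walk, and $\tilde Q=s^2|\nabla Q|^2/8$ for the leapfrog method. In each case $\tilde Q$ is quadratic with bounded Hessian, and its value at the proposal mean is at most $\tilde Q(\xi)$. Pairing $Z$ with $-Z$ shows that the acceptance rate is at least some $a_0>0$, from every starting point.

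The acceptance probabilities from two starting points are ordered as functions of $\xi'$. As in Andrieu et al. (2024), the two transition laws therefore have common mass at least $a_0$ minus the total variation distance between the proposals. This exceeds $a_0/2$ when the starting points are within a small fixed distance $\delta$.

*The actual target.* Start within $\delta/\sqrt n$ of $x$. On $\{|Z|\le\log n\}$, the rescaled trajectory stays within distance $O(\log n)$ of its start. The proposal, as a function of $Z$, is then $o(1)$-close in $C^1$ to the affine bijection above. The log acceptance ratios differ by $o(1)$. So the two kernels are $o(1)$-close in total variation, uniformly on $E_n$. This proves (B2).

On the same event $|\Xi_n|\le C(1+|T|+|Z|)$, which gives the tail bound and the uniform integrability. The quadratic kernel depends continuously on $T$, $J(x)$ and $\nabla^2R_n(\hat\theta_n)$. Its increments in $\ker J$ are $N(0,\ell^2I)$, are independent of the other increments, and do not enter the acceptance probability. This proves (B3). Condition (B1) follows because $\mathbb E(|\Xi|^2\mid M)$ is bounded. ∎

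### A.7 Proof of Proposition 3

**The prior.** By (C2), the points $A_\sigma(\theta_0)$ are distinct. So $\Psi$ is a diffeomorphism for small $\Theta$. Given $(\sigma,\theta)$, the prior density of $s$ is proportional to $\exp\{(K+L)s-e^sS(\theta)\}$. Therefore
$$\bar w(\theta)=\sum_\sigma c_\sigma(\theta)\,\mathbb E\,w\big[A_\sigma(\theta)+\{\log Z_0-\log S(\theta)\}\mathbf e\big],\qquad Z_0\sim\mathrm{Gamma}(K+L,1). \tag{14}$$
This gives (A1). The derivatives of $\Phi$ are constant along $\mathbf e$, and hence bounded. Those of $\Omega$ are $O(1+S(x))$, and $S(x)$ has the law of $Z_0$ on $\mathcal X$. So the conditions on $\Phi$ and $\Omega$ in (A3) follow once (A2) holds.

**Local smoothness.** For $\theta\in\Theta$, the quantities $\{H(y)e^{-\beta^\top z}/\psi_l\}^{\nu_l}$ are bounded. So are the derivatives of $\log H$ and $\log H'$ with respect to $\log\alpha$. Hence the log likelihood ratio of one observation, and its first three derivatives, are bounded by $C\{1+|\log H_0(y)|\}^3$.

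This envelope is integrable, since the logarithm of a Weibull variable has all moments. The uniform law of large numbers gives the $C^2$ convergence and the $C^3$ bound for $R_n$. It also identifies $\mathcal I$ as the Fisher information.

**Nonsingularity.** Put $t_l(u)=(u/\psi_l)^{\nu_l}$. For distinct atoms, the functions
$$e^{-t_l},\qquad t_le^{-t_l},\qquad t_le^{-t_l}\log u\qquad(l=1,\dots,L) \tag{15}$$
are linearly independent. Indeed, $|t_l-t_{l'}|$ grows like a positive power of $u$, so the components can be removed one at a time as $u\to\infty$.

Suppose that the derivative of $F_\theta(y\mid z)$ in a direction $v\perp\mathbf e$ vanishes for all $y\in(0,\tau)$ and all $z$. By analyticity in $z$, this holds whenever the score in that direction vanishes. Denote directional derivatives by dots, and put $h=\log H$.

Then $\dot h(y)-\dot\beta^\top z$ is a function of $h_0(y)-\beta_0^\top z$. Varying $z$ shows that this function is affine, because $\beta_0\ne0$. Thus $\dot\beta=c_2\beta_0$ and $\dot h=c_1+c_2h_0$. Since $\dot h=\dot H/H_0$ is bounded and $h_0(0+)=-\infty$, we have $c_2=0$.

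The direction $v-c_1\mathbf e$ therefore fixes $H$, $\beta$ and $W$ to first order. By the independence of (15), it is zero. As $v\perp\mathbf e$, we get $v=0$. This proves both $\mathcal I\succ0$ and the spanning statement.

**Concentration.** We use Schwartz's theorem in the following form (see Ghosal and van der Vaart, 2017, Section 6.4). If the true law is in the Kullback–Leibler support of a proper prior, the posterior mass outside any weak neighborhood of it almost surely decays exponentially in $n$. The support condition holds by local smoothness. It remains to show that weak convergence of the laws at points $x_i$ to the true law forces $x_i\to x_0$, up to rescaling and relabeling. We argue along subsequences.

For fixed $y\in(0,\tau)$, the functions $F_{x_i}(y\mid\cdot)$ converge weakly in $L^2$ of the covariate law. Each is a nonincreasing function of $\beta_i^\top z$. The limit is smooth and strictly decreasing in $\beta_0^\top z$. Helly's theorem therefore gives $\beta_i/|\beta_i|\to\beta_0/|\beta_0|$, and pointwise convergence on the ball in (C1).

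Any strict inequality between two values of $h_0(y)-\beta_0^\top z$, with $z$ in that ball, is thus eventually shared by $h_i(y)-\beta_i^\top z$. Varying $z$ gives
$$\frac{h_i(y')-h_i(y)}{|\beta_i|}\to\frac{h_0(y')-h_0(y)}{|\beta_0|}$$
for nearby $y,y'$. Adding such increments extends this to all $y,y'\in(0,\tau)$.

Rescale so that $H_i(\tau)=H_0(\tau)=1$. Along a subsequence, $H_i$ converges to a spline $H_*$, and $|\beta_i|/|\beta_0|\to c\in[0,\infty]$. The last display gives $H_*=H_0^c$ on $(0,\tau)$. Continuity at $0$ and $\tau$ excludes $c=0$ and $c=\infty$, and (C3) gives $c=1$. Hence $\alpha_i\to\alpha_0$, $\beta_i\to\beta_0$, and $W_i\to W_0$ on some interval $(0,u_0)$.

Along a further subsequence the weights converge. Each Weibull distribution function then converges, except possibly at one point, to a Weibull distribution function, a constant or a step function. The degenerate limits add up to a constant near $0$. That constant is zero because $W_0(0+)=0$. By analyticity, the nondegenerate limits alone reproduce $W_0$ on $(0,\infty)$. Linear independence and (C2) now force all $L$ atoms and weights to converge to the true ones, up to order. ∎

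### A.8 Proof of Theorem 4

Put $f_n=\sqrt n\{\phi-\Pi_n(\phi)\}$, so that $\|f_n\|^2\to v^\top\mathcal Iv$. We prove (b) first.

(b) Here $c_\sigma=1/L!$. Differentiating (14) gives $v\cdot\nabla\bar w(\theta)=\pi_\theta(V\cdot\nabla w)$, where on the line $\sigma$
$$V=\partial A_\sigma(\theta)\,v-\{v\cdot\nabla\log S(\theta)\}\,\mathbf e. \tag{16}$$
This field is constant on each line, so it is a limit of gradients of cut-off linear functions. Its two terms are orthogonal. Hence
$$G_\theta(v)=\frac1{L!}\sum_\sigma|\partial A_\sigma(\theta)\,v|^2+(K+L)\{v\cdot\nabla\log S(\theta)\}^2.$$
This is finite and continuous, so Theorem 3 applies.

The matrix $J$ is constant on each line. Thus $a_\sigma$ and $\mathcal V_{\rm lin}$ are determined by the likelihood and the sampler. The supremum in (5) is approached as $\nabla w$ tends to $-(v\cdot\omega)\mathbf e/a_\sigma$ on the line $\sigma$, which gives the stated formula. The uniform bound follows from $|v\cdot\omega|\le|v|$.

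(a) The stick-breaking density is
$$\varpi(p)\propto p_L^{c_0-1}\prod_{l=2}^{L-1}(p_l+\dots+p_L)^{-1}.$$
For $L\ge3$, it follows that $c_{\rm id}/c_{(12)}=(1-p_2)/(1-p_1)$, which has a nonzero gradient. So $\Gamma$ is a nonzero quadratic form. By the spanning statement in Proposition 3 and continuity, $\Gamma(v)>0$ on a nonempty open set of $(y,z)$.

Suppose $\Gamma(v)>0$, and choose $\sigma$ with $v\cdot\nabla c_\sigma(\theta_0)\ne0$. Let $w$ vanish near the other lines. Near the line $\sigma$, let it equal $\chi(s/r)$, where $\chi$ is a cut-off equal to one near zero. As $r\to\infty$, (14) gives $v\cdot\nabla\bar w(\theta_0)\to v\cdot\nabla c_\sigma(\theta_0)$, while $\pi_0(|\nabla w|^2)\to0$. Thus $G_{\theta_0}(v)=\infty$.

Let $\mathcal X_\sigma$ be the component of $\mathcal X$ with label $\sigma$. Let $m_{n\sigma}$ be the posterior mean of $f_n$ given $\mathcal X_\sigma$. By (8) with $\chi=c_\sigma$,
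$$\sqrt n\,m_{n\sigma}\to v\cdot\nabla\log c_\sigma(\theta_0).$$
Given $\mathcal X_\sigma$, the prior has bounded Wasserstein information, by (16). The posterior of $\theta$ given $\mathcal X_\sigma$ has Poincaré constant $O(1/n)$, because $c_\sigma$ is bounded above and below. As in A.3, Lemmas 2 and 3 give
$$\mathcal V_N\{1_{\mathcal X_\sigma}(f_n-m_{n\sigma})\}=O(1).$$
The run averages of these functions are therefore $O(N^{-1/2})=o(n^{-1/2})$ in $L^2$.

The sets $\mathcal X_\sigma$ are a positive distance apart. By Proposition 2 and a union bound, the whole run stays in one of them, except with negligible probability. So $\sqrt n$ times the run average of $f_n$ equals $v\cdot\nabla\log c_\sigma(\theta_0)+o(1)$ in $L^2$, where $\sigma$ is the label of $X_1$. Its variance tends to $\Gamma(v)$. Hence $\mathrm{ESS}_N(\phi)/n\to v^\top\mathcal Iv/\Gamma(v)$. ∎
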